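# Posterior Sampling for Reinforcement Learning Has Logarithmic Bayesian Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling for reinforcement learning (PSRL) draws one environment from the posterior in each episode and acts optimally for it. Its general Bayesian regret guarantees grow as $\sqrt K$ in the number of episodes $K$, even for the usual Dirichlet prior. We show that the true growth is much slower. Consider an episodic Markov decision process with $S$ states, $A$ actions and horizon $H$. For any prior, however correlated, whose nonzero sub-optimality gaps are at least $\rho$, PSRL with fixed-order tie-breaking has Bayesian regret $\mathcal O(\log K)$. The gap-dependent term is $(H^3SA/\rho)\log K$, and no algorithm can improve it by more than an absolute constant. If the mean rewards have bounded conditional densities, no gap assumption is needed and the regret is $\mathcal O(\log^2K)$. For the standard Dirichlet–uniform prior this order is optimal. For every prior, PSRL has regret $\mathcal O(\log K\,(\log\log K)^2)$ on almost every environment. The proofs adapt the clipped, task-independent bonus of gap-dependent unsupervised exploration, and they do not use optimism.

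## 1 INTRODUCTION

*Posterior sampling* is one of the two main principles for exploration in reinforcement learning (RL), the other being optimism. The PSRL algorithm (Strens, 2000; Osband et al., 2013) has no bonuses, confidence sets or tuning parameters. It is usually judged by its *Bayesian regret*, the expected regret when the environment is drawn from the prior. A line of work bounds this quantity by $\sqrt K$ times a polynomial in the size of the problem (Osband et al., 2013; Osband and Van Roy, 2017; Moradipari et al., 2023).

The $\sqrt K$ lower bounds, however, use priors that change with $K$ and place actions within about $1/\sqrt K$ of a tie. They do not describe a prior that is fixed in advance. Optimistic algorithms are known to have logarithmic regret on each fixed environment (Simchowitz and Jamieson, 2019). Those proofs require the planned value to dominate the optimal value at every state, and a posterior sample has no such property.

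**An Example.** Draw every transition distribution from a Dirichlet law. Let the rewards be Bernoulli, independent of the next state, with means uniform on $[0,1]$. Make all these draws independently. We call this the *Dirichlet–uniform prior*. It is the textbook conjugate model for PSRL. It produces arbitrarily small gaps, but only with small probability, so one may expect its regret to be far below $\sqrt K$.

**Open Problem.** For multi-armed bandits with a smooth prior, Lai (1987) showed that the best Bayesian regret has order $\log^2K$. Atsidakou et al. (2023) proved finite-time logarithmic Bayesian bounds for bandits, using an upper-confidence rule. For posterior sampling in MDPs, the logarithmic bounds we know of need recurrence assumptions and a prior with an atom at the truth (Gopalan and Mannor, 2015). To our knowledge the following question has been open, including for the example above:

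> *Does unmodified PSRL have logarithmic Bayesian regret, and what is its exact order in $K$?*

**A Case Study on Multi-Armed Bandit.** Our starting point is the work of Wu, Braverman and Yang (2022) on unsupervised exploration. Their agent collects data before it knows its task. They therefore bound its planning error by a bonus that is *clipped* at the scale of the gap and *does not depend on the task*. In posterior sampling, the sampled environment is also a task that arrives after the data.

Let $\mu$ and $\mu'$ be the true and sampled mean vectors of a bandit, with best arms $a$ and $a'$. Let $w(b)$ be the width of a confidence interval that contains both $\mu(b)$ and $\mu'(b)$. Suppose that playing $a'$ loses at least $\rho$. Then
$$\rho\le\mu(a)-\mu(a')\le[\mu(a)-\mu(a')]+[\mu'(a')-\mu'(a)]\le w(a)+w(a').$$
The larger of the two widths is at least $\rho/2$, so the loss is at most
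$$2w(a)\mathbb 1\{w(a)\ge\rho/2\}+2w(a')\mathbb 1\{w(a')\ge\rho/2\}.$$
Given the data, $a$ and $a'$ have the same law, so the two terms have the same mean. The second concerns the arm actually played, and its sum over time is logarithmic.

In an MDP there are two further obstacles. A mistake can occur at a state that the optimal policy never visits. Also, the true and sampled environments can reach a state with very different probabilities.

**Our Contributions.** We answer the question for tabular episodic MDPs.

- We prove a gap-dependent Bayesian regret bound for PSRL under an arbitrary prior (Theorem 1). A lower bound for all algorithms matches its gap-dependent term (Theorem 2).
- We show that PSRL has Bayesian regret $\mathcal O(\log^2K)$ whenever the prior on mean rewards is smooth, whatever the prior on transitions. For the Dirichlet–uniform prior the regret is $\Theta(\log^2K)$, which is the order of the Bayes-optimal strategy (Theorem 3).
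- With no assumption on the prior, we show that PSRL has nearly logarithmic regret on almost every environment (Theorem 4).
- We find a difference between RL and bandits. For $H=2$, inconsistent tie-breaking can raise the regret of PSRL to $\Omega(\sqrt K)$ despite a constant gap. For $H=1$ this cannot happen (Theorem 5).

**Notations.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. Minimum and maximum are written $\wedge$ and $\vee$, and $[H]=\{1,\dots,H\}$. For a distribution $P$ and a function $f$ on states, $Pf$ is the mean of $f$ under $P$ and $\mathrm{Var}_P(f)$ is its variance. Throughout, $A\ge2$, $K\ge2$ and
$$\iota:=\log(6S^2AHK^2).$$

## 2 PROBLEM SETUP

**Finite-Horizon MDP.** Fix a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, a horizon $H$ and an initial state $x_1$. Let $\mathcal Z=[H]\times\mathcal S\times\mathcal A$. An *environment* $M$ assigns to each $z=(h,x,a)\in\mathcal Z$ a joint law of a reward in $[0,1]$ and a next state. We write $r(z)$ for the mean reward and $P_z$ for the law of the next state. Both may depend on the step $h$.

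The value of a policy $\pi$ in $M$ is $V^{M,\pi}_h$. The optimal values satisfy $V^M_{H+1}=0$ and
$$Q^M(z)=r(z)+P_zV^M_{h+1},\qquad V^M_h(x)=\max_aQ^M(h,x,a).$$
A *planner* is a measurable map $M\mapsto\pi^M$ to deterministic policies with $\pi^M_h(x)\in\arg\max_aQ^M(h,x,a)$ for all $(h,x)$. It is *ordered* if it always returns the first maximizer in a fixed ordering of $\mathcal A$, as a standard `argmax` routine does.

**Bayesian Regret.** The environment $M$ is drawn once from a *prior*, which can be any Borel probability measure on environments. No independence across $z$ is assumed. In episode $k$ the agent follows a policy $\pi^k$ and observes its states, actions and rewards. Let $\mathcal H^k$ be the record of the first $k$ episodes. Define
$$\Delta_k=V^M_1(x_1)-V_1^{M,\pi^k}(x_1),\qquad \mathrm{Reg}(K)=\sum_{k=1}^K\Delta_k,\qquad \mathrm{BR}(K)=\mathbb E[\mathrm{Reg}(K)].$$

**Sub-Optimality Gap.** Let $\mathrm{gap}^M(h,x,a)=V^M_h(x)-Q^M(h,x,a)$. Write $z_t=(t,x_t,a_t)$. Telescoping gives the standard identity
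$$V^M_h(x)-V^{M,\pi}_h(x)=\mathbb E^{M,\pi}\Big[\sum_{t\ge h}\mathrm{gap}^M(z_t)\,\Big|\,x_h=x\Big].\tag{1}$$
We call $(h,x)$ *on-path* in $M$ if $\pi^M$, run in $M$, is at $x$ at step $h$ with positive probability.

**Gap Parameter.** A measurable function $\rho(\cdot)$ from environments to $[0,H]$ is a *gap parameter* if the following holds for all $M,M'$ in some set of prior probability one. Whenever $(h,x)$ is on-path in both environments and the actions $a=\pi^M_h(x)$ and $a'=\pi^{M'}_h(x)$ differ,
$$\mathrm{gap}^M(h,x,a')+\mathrm{gap}^{M'}(h,x,a)\ \ge\ \rho(M)\vee\rho(M').\tag{2}$$
There are three basic examples.

1. *A uniform gap.* Suppose that the planner is ordered and that, almost surely, every gap at an on-path state is either $0$ or at least a constant $\rho\in(0,H]$. Then this constant is a gap parameter. Indeed, if both gaps in (2) were zero, each of $a$ and $a'$ would precede the other in the ordering.
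2. *The margin.* For every prior and planner,
$$\mathrm{mar}(M):=\min\{\mathrm{gap}^M(h,x,a):(h,x)\text{ on-path in }M,\ a\ne\pi^M_h(x)\}$$
is a gap parameter.
3. *Zero.* The function $\rho\equiv0$ is always a gap parameter.

**Smooth Priors.** A prior is *$\lambda$-smooth* if, for each $z$, the conditional law of $r(z)$ given all transition laws and all other mean rewards has a density bounded by $\lambda$. Necessarily $\lambda\ge1$. The Dirichlet–uniform prior is $1$-smooth.

Finally, we use the operator $\mathrm{clip}_\theta[u]=u\,\mathbb 1\{u\ge\theta\}$ of Simchowitz and Jamieson (2019).

## 3 THE ALGORITHM AND A CLIPPED BONUS

We study PSRL in its original form. It is given neither $K$ nor a gap parameter.

> **Algorithm 1 (PSRL).** For $k=1,2,\dots$:
> 1. Draw $M_k$ from the conditional law of $M$ given $\mathcal H^{k-1}$, using fresh randomness.
> 2. Follow $\pi^k=\pi^{M_k}$ for one episode and record the observations.

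The following bonus appears only in the analysis. For an environment $M$, a level $\eta\in(0,H]$ and $z=(h,x,a)$, put
$$\sigma^2(z)=\mathrm{Var}_{P_z}(V^M_{h+1})+H,\qquad \theta(z)=\frac{\mathrm{gap}^M(z)}{16}+\frac{\eta\,\sigma^2(z)}{48H^2}.$$
The bonus for a pair that has been visited $n$ times is $c^{M,\eta}(z,0)=H$ and, for $n\ge1$,
$$c^{M,\eta}(z,n)=\mathrm{clip}_{\theta(z)}\Big[5\sigma(z)\sqrt{\frac{\iota}{n}}\Big]+\mathrm{clip}_{\theta(z)}\Big[H\wedge\frac{50H^2S\iota}{n}\Big].\tag{3}$$

Two properties matter. First, the bonus vanishes for large $n$, and its sum over all $n$ is proportional to $\iota$. Second, it depends only on the counts and on the environment in which it is collected. It does not depend on the environment for which the policy was planned. Its total is therefore bounded for every sequence of samples $M_1,M_2,\dots$.

## 4 THEORETIC RESULTS

### 4.1 Upper and Lower Bounds

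**Theorem 1 (An upper bound for PSRL).** *Fix any prior, planner and gap parameter $\rho(\cdot)$. For $\epsilon\in(0,H]$, let $\rho_\epsilon=\rho(M)\vee\epsilon$. Then PSRL satisfies*
$$\mathrm{BR}(K)\lesssim\epsilon K+\iota\,\mathbb E\sum_{z\in\mathcal Z}\frac{H^2}{\mathrm{gap}^M(z)\vee\rho_\epsilon}+H^3S^2A\,\iota\;\mathbb E\Big[H+\log\frac H{\rho_\epsilon}\Big].$$
*In particular, with a uniform gap $\rho$ and an ordered planner,*
$$\mathrm{BR}(K)\lesssim\frac{H^3SA}{\rho}\,\iota+H^3S^2A\Big(H+\log\frac H\rho\Big)\iota.\tag{4}$$

**Theorem 2 (A lower bound under a uniform gap).** *Let $S\ge4$, $A\ge2$, $H\ge4$ and $0<\rho\le H/32$. There is a prior, not depending on $K$, under which every nonzero gap at a reachable state is at least $\rho$, and for which the following holds. For all $K\ge K_0(S,A,H,\rho)$, every algorithm has*
$$\mathrm{BR}(K)\gtrsim\frac{H^3SA}{\rho}\log K.$$

**Theorem 3 (Smooth priors).**

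*(a) For every $\lambda$-smooth prior and every planner, PSRL satisfies*
$$\mathrm{BR}(K)\lesssim\lambda H^4S^2A\,\iota\log K.$$

*(b) For each Dirichlet–uniform prior there are constants $c>0$ and $K_0$ such that every algorithm has $\mathrm{BR}(K)\ge c\log^2K$ for all $K\ge K_0$.*

**Theorem 4 (Arbitrary priors).** *Fix any prior and planner.*

*(a) For every $\eta\in(0,H]$, PSRL satisfies*
$$\mathbb E\sum_{k=1}^K\mathrm{clip}_\eta[\Delta_k]\lesssim\frac{H^3SA}{\eta}\,\iota+H^3S^2A\,\iota\log\frac{2H^2}{\eta}.$$

*(b) Almost surely, both $\mathrm{Reg}(K)$ and $\mathbb E[\mathrm{Reg}(K)\mid M]$ are $\mathcal O(\log K\,(\log\log K)^2)$ as $K\to\infty$. The implied constants are random and finite.*

**Remark 1.** Suppose that $\rho S(H+\log(H/\rho))\le1$ and that $K$ is large. Then (4) and Theorem 2 agree up to an absolute constant, simultaneously in $H$, $S$, $A$, $\rho$ and $K$.

**Remark 2.** The lower bounds cover algorithms that know the prior and $K$. For a Dirichlet–uniform prior, the regret of PSRL is therefore within a factor independent of $K$ of the regret of the Bayes-optimal strategy.

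**Remark 3.** Conditioned on $M$, the process is PSRL run in the fixed environment $M$. Theorem 4(b) is thus a frequentist guarantee outside a set of environments of prior probability zero. For the Dirichlet–uniform prior, that set has Lebesgue measure zero.

**Proof Sketch of Theorem 1.** Let $M$ be the true environment and $M'$ the sample, with policies $\pi$ and $\pi'$. At a given state, let $L$ be the loss of $\pi'$ in $M$, and let $L'$ be the loss of $\pi$ in $M'$. We bound the sum $L+L'$.

This sum is a difference of model errors along two runs: $\pi'$ in $M$, and $\pi$ in $M'$. Once it exceeds the clipping level, it is at most three times the clipped bonus collected along those runs (Lemma 4). Exchanging $M$ and $M'$ turns the second run into the first, which is the run that PSRL performs.

We apply this bound at the first state where $\pi$ and $\pi'$ *disagree*. The usual choice, the first sub-optimal action, would not work, because the path leading to it need not be a path of $\pi$. At the first disagreement, condition (2) shows that $L+L'$ is large enough.

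It remains to compare the probabilities of reaching that state in $M$ and in $M'$. If each transition on the path has been seen $100H^2\iota$ times, they differ by a factor of at most $2$. Only $\mathcal O(H^3S^2A\iota)$ episodes contain any other transition. The full proof is in Appendix A, and Appendix B derives Theorems 3(a) and 4.

**Proof Sketch of Theorems 2 and 3(b).** For Theorem 2 we place $\Theta(HS)$ bandits at different steps and states. Each arm moves the probability of a payoff of order $H$ by about $\rho/H$. Ruling out an arm takes about $(H^2/\rho^2)\log K$ trials, and each trial costs $\rho$. For Theorem 3(b), a gap $\Delta$ at the initial state costs about $(\log K)/\Delta$. Integrating over $\Delta$ gives the second logarithm. See Appendix C.

### 4.2 Comparison with Multi-Armed Bandit

When $H=1$, the regret of an episode is itself a gap. Under a uniform gap, Theorem 4(a) then gives logarithmic Bayesian regret for *every* planner. One further step is enough to break this.

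**Theorem 5 (Tie-breaking matters in RL).** *Let $S=A=H=2$. For every $K$ there are a two-point prior, with all gaps in $\{0,1/2\}$, and a planner for which PSRL has $\mathrm{BR}(K)\ge3\sqrt K/128$.*

On the same prior, any ordered planner has $\mathrm{BR}(K)\lesssim\log K$ by (4).

The example in Appendix D uses a state that is rarely reached but has a large gap. Wu et al. (2022) used such states to separate unsupervised RL from bandits. Here the samples that know the right action at the rare state break a tie so as to avoid that state. The samples that do go there act wrongly, and the right action is never tried.

## 5 ADDITIONAL DISCUSSIONS

**The Worst Case.** Take $\rho\equiv0$ and $\epsilon=H\wedge\sqrt{H^3SA\iota/K}$ in Theorem 1. For every prior this gives
$$\mathrm{BR}(K)\lesssim\sqrt{H^3SAK\iota}+H^3S^2A\,\iota\,(H+\log K).$$
The first term has the minimax order up to a logarithm (Domingues et al., 2021). Thus one bound covers both the logarithmic and the square-root regimes.

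**The Polynomial Factors.** Theorem 3 determines the order in $K$ only. We do not claim that its factor $H^4S^2A$ is sharp. A factor $HS$ in it comes from charging every optimal action at the smallest margin in the environment. We also do not know whether the term quadratic in $S$ in (4) is needed for correlated priors.

**Exceptional Environments.** Theorem 4(b) says nothing about a particular environment of prior probability zero, and it gives no explicit constant. A regret bound for unmodified PSRL that holds on every environment does not follow from our argument.

## 6 RELATED WORKS

**Posterior Sampling in RL.** Osband et al. (2013), Osband and Van Roy (2017) and Moradipari et al. (2023) give square-root Bayesian bounds for PSRL. Agrawal and Jia (2017) and Tiapkin et al. (2022) obtain square-root frequentist bounds after modifying the sampler to make it optimistic. Gopalan and Mannor (2015) prove logarithmic regret for parameterized MDPs under the assumptions mentioned in Section 1. Kone and Jamieson (2026) study posterior sampling for policy identification. Our results concern the regret of the exact posterior, with no assumption on recurrence, reachability or atoms.

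**Logarithmic Bayesian Regret in Bandits.** The order $\log^2K$, and the idea of integrating a local lower bound over the prior, are due to Lai (1987). Atsidakou et al. (2023) give finite-time versions for a Bayesian upper-confidence algorithm. For Thompson sampling with independent Beta priors, logarithmic frequentist bounds are classical (Agrawal and Goyal, 2012; Kaufmann et al., 2012). Bubeck and Liu (2013) treat certain dependent priors with a known optimal mean.

The use of confidence bounds inside an analysis of posterior sampling is due to Russo and Van Roy (2014). The quantity in Theorem 4(a) is a lenient regret in the sense of Merlis and Mannor (2021). Takeno and Iwazaki (2026) bound such a quantity for Gaussian-process Thompson sampling.

**RL with Gap Dependence.** Simchowitz and Jamieson (2019) introduced clipping and the decomposition at the first mistake for optimistic algorithms. Refinements include Dann et al. (2021), Xu et al. (2021) and Zhang et al. (2026). Chen et al. (2025) obtained sharp horizon dependence for an optimistic algorithm, and variance-weighted clipping thresholds appear in their analysis. Averaging such bounds over a smooth prior gives polylogarithmic Bayesian regret for those algorithms, but says nothing about PSRL.

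We take the idea of a clipped bonus that serves every later task from Wu et al. (2022). Lemma 3 treats lower-order terms in the manner of Azar et al. (2017). Setting aside rarely seen transitions is also used by Qiao et al. (2022). The new steps are the two-sided bound of Lemma 4 and its use at the first disagreement in Lemma 5. Together they take the place of optimism.

## 7 CONCLUSION

PSRL adapts to sub-optimality gaps without any modification. Its Bayesian regret is $\mathcal O(\log K)$ under a uniform gap with ordered tie-breaking, and $\mathcal O(\log^2K)$ under a smooth prior. Neither order can be improved in general. Under any prior, its regret is nearly logarithmic on almost every environment.

## A PROOF OF THE UPPER BOUND (THEOREM 1)

**Preliminaries.** For a history $\mathcal H$, let $n(z)$ be the number of visits to $z$, and let $n(z,y)$ be the number of transitions from $z$ to $y$. Let $\hat r(z)$ and $\hat P_z$ be the empirical mean reward and transition law. We say that $M$ *fits* $\mathcal H$ if the following hold for every $z=(h,x,a)$ with $n(z)\ge1$, where $u=\iota/n(z)$:
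$$|\hat r(z)-r(z)|\le\sqrt{u/2},\tag{G1}$$
$$|(\hat P_z-P_z)V^M_{h+1}|\le\sqrt{2u\,\mathrm{Var}_{P_z}(V^M_{h+1})}+Hu,\tag{G2}$$
$$|\hat P_z(y)-P_z(y)|\le\sqrt{2uP_z(y)}+u\quad\text{for all }y\in\mathcal S.\tag{G3}$$

**Lemma 1 (Exchangeability and good events).** *The triples $(M,M_k,\mathcal H^{k-1})$ and $(M_k,M,\mathcal H^{k-1})$ have the same law. For each $k\le K$, with probability at least $1-2/K$, both $M$ and $M_k$ fit $\mathcal H^{k-1}$.*

*Proof.* Given $\mathcal H^{k-1}$, the environments $M$ and $M_k$ are independent with the same law. This is the first claim.

Now condition on $M$, and generate the successive observations at each $z$ in advance as an i.i.d. sequence. Fix $z$ and a sample size $n\le K$. By the inequalities of Hoeffding and Bernstein, each of the $S+2$ conditions fails with probability at most $2e^{-\iota}$. A union bound shows that $M$ fails to fit with probability at most $2(S+2)SAHKe^{-\iota}\le1/K$. By the first claim, the same holds for $M_k$. ∎

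**Two Environments That Fit.** In Lemmas 2–5 we fix a history and two environments $M$ and $M'$ that fit it. Primes denote quantities of $M'$. We abbreviate $V=V^M$, $V'=V^{M'}$, $\pi=\pi^M$ and $\pi'=\pi^{M'}$. Let $m=100H^2\iota$.

**Lemma 2 (Comparison of transitions).** *If $n(z)\ge1$ and $u=\iota/n(z)$, then $P'_z(y)\le2P_z(y)+18u$ for all $y$. If $n(z,y)\ge m$, then*
$$0<P_z(y)\le\Big(1+\frac1{3H}\Big)^2P'_z(y).$$

*Proof.* Drop the arguments $z$ and $y$. Condition (G3) gives $\hat P\le(\sqrt P+\sqrt u)^2$ and $(\sqrt P-\sqrt{u/2})^2\le\hat P+3u/2$. Hence
$$\sqrt{\hat P}-\sqrt u\le\sqrt P\le\sqrt{\hat P}+2\sqrt u,$$
and the same holds for $P'$. Thus $\sqrt{P'}\le\sqrt P+3\sqrt u$, which gives the first claim.

If $n(z,y)\ge m$, then $\sqrt u\le t\sqrt{\hat P}$ with $t=1/(10H)$. So $P$ and $P'$ are positive, and $\sqrt{P/P'}\le(1+2t)/(1-t)\le1+1/(3H)$. ∎

For $z=(h,x,a)$, define the model error
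$$e(z)=r'(z)-r(z)+(P'_z-P_z)V'_{h+1}.$$

**Lemma 3 (One-step error).** *Let $\eta\in(0,H]$, and let $\theta$ be the threshold defined by $M$ and $\eta$. For every $z=(h,x,a)$,*
$$|e(z)|\le c^{M,\eta}(z,n(z))+2\theta(z)+\frac{P_z|V'_{h+1}-V_{h+1}|}{8H}.$$

*Proof.* The error $e(z)$ is a difference of two numbers in $[0,H]$, so $|e(z)|\le H$. This settles the case $n(z)=0$.

Otherwise drop the indices $z$ and $h+1$. Put $u=\iota/n(z)$, $v=\mathrm{Var}_P(V)$ and $f=|V'-V|\le H$. By (G1), $|r'-r|\le\sqrt{2u}$. Next,
$$(P'-P)V'=(\hat P-P)V+(\hat P-P)(V'-V)+(P'-\hat P)V'.$$
We bound the three terms in absolute value.

By (G2) for $M$, the first is at most $\sqrt{2uv}+Hu$.

By (G3) and the inequality $\sqrt{2uP(y)}\le P(y)/(16H)+8Hu$, the second is at most $Pf/(16H)+9H^2Su$.

For the third, Lemma 2 gives
$$\mathrm{Var}_{P'}(V')\le\sum_yP'(y)\big(V'(y)-PV\big)^2\le2\sum_yP(y)\big(V'(y)-PV\big)^2+18SH^2u\le4v+4H\,Pf+18SH^2u.$$
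By (G2) for $M'$, the third term is therefore at most
$$\sqrt{8uv}+\sqrt{8Hu\,Pf}+6H\sqrt S\,u+Hu\ \le\ \sqrt{8uv}+\frac{Pf}{16H}+39H^2Su.$$
Here we used $\sqrt{8Hu\,Pf}\le Pf/(16H)+32H^2u$.

By Cauchy–Schwarz, $\sqrt{2u}\,(1+3\sqrt v)\le\sqrt{20u(1+v)}\le5\sigma(z)\sqrt u$. Adding the bounds and recalling that $|e(z)|\le H$, we get
$$|e(z)|\le5\sigma(z)\sqrt u+(H\wedge50H^2Su)+\frac{Pf}{8H}.$$
Finally, apply $s\le\mathrm{clip}_\theta[s]+\theta$ to each of the first two terms. ∎

Fix levels $\eta,\eta'\in(0,H]$. Define the two losses
$$L_h=V_h-V_h^{M,\pi'},\qquad L'_h=V'_h-V_h^{M',\pi},$$
and the two bonus values
$$C_h(x)=\mathbb E^{M,\pi'}\Big[\sum_{t\ge h}c^{M,\eta}(z_t,n(z_t))\,\Big|\,x_h=x\Big],\qquad C'_h(x)=\mathbb E^{M',\pi}\Big[\sum_{t\ge h}c^{M',\eta'}(z_t,n(z_t))\,\Big|\,x_h=x\Big].$$
All four functions are nonnegative.

**Lemma 4 (Two-sided clipping).** *At every $(h,x)$,*
$$5(L_h+L'_h)(x)\le8(C_h+C'_h)(x)+\eta+\eta'.$$

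*Proof.* In this proof $\mathbb E$ refers to running $\pi'$ in $M$ from $x_h=x$.

We first bound the total variance. We have $V_{H+1}=0$ and $0\le P_{z_t}V_{t+1}\le V_t(x_t)\le H$. Therefore
$$\mathbb E\sum_{t\ge h}\mathrm{Var}_{P_{z_t}}(V_{t+1})\le\mathbb E\sum_{t\ge h}\big[V_t(x_t)^2-(P_{z_t}V_{t+1})^2\big]\le2H\,\mathbb E\sum_{t\ge h}\big[V_t(x_t)-P_{z_t}V_{t+1}\big]=2HV_h(x).$$
So $\mathbb E\sum_{t\ge h}\sigma^2(z_t)\le3H^2$. Together with (1), this gives
$$\mathbb E\sum_{t\ge h}2\theta(z_t)\le\frac{L_h(x)+\eta}8.\tag{5}$$

Let $F_h(x)=\mathbb E\sum_{t\ge h}|e(z_t)|$. Since $\pi'$ is greedy in $M'$, unrolling the Bellman equations gives $(V'_h-V_h^{M,\pi'})(x)=\mathbb E\sum_{t\ge h}e(z_t)$. At every step and state we thus have
$$|V'_h-V_h^{M,\pi'}|\le F_h,\qquad|V'_h-V_h|\le F_h+L_h.\tag{6}$$
Both $F$ and $L$ are expected sums of nonnegative terms along the run. Hence $\mathbb E[(F_{t+1}+L_{t+1})(x_{t+1})]\le(F_h+L_h)(x)$ for every $t\ge h$.

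Now sum Lemma 3 over the at most $H$ steps $t\ge h$, and use (5) and (6). Omitting the argument $(h,x)$, we obtain
$$F\le C+\frac{L+\eta}8+\frac{F+L}8,\qquad\text{that is,}\qquad7F\le8C+2L+\eta.$$
Exchanging the roles of $M$ and $M'$ gives a function $F'$ with $|V-V^{M',\pi}|\le F'$ and $7F'\le8C'+2L'+\eta'$.

Regrouping the four values,
$$L+L'=(V'-V^{M,\pi'})+(V-V^{M',\pi})\le F+F'.$$
Thus $7(L+L')\le8(C+C')+2(L+L')+\eta+\eta'$, which is the claim. ∎

**Lemma 5 (The first disagreement).** *Suppose that $M$ and $M'$ satisfy (2). Take $\eta=\rho(M)\vee\epsilon$ and $\eta'=\rho(M')\vee\epsilon$. Let $U$ be the probability that an episode of $\pi'$ in $M$ makes a transition $(z,y)$ with $n(z,y)<m$. Then*
$$L_1(x_1)\le3C_1(x_1)+6C'_1(x_1)+HU+\epsilon.$$

*Proof.* Call a state sequence $\omega=(x_1,\dots,x_h)$ with $h\le H$ a *fork* if $\pi_t(x_t)=\pi'_t(x_t)$ for all $t<h$, while $\pi_h(x_h)\ne\pi'_h(x_h)$. With $z_t=(t,x_t,\pi_t(x_t))$, let
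$$p(\omega)=\prod_{t<h}P_{z_t}(x_{t+1}),\qquad p'(\omega)=\prod_{t<h}P'_{z_t}(x_{t+1}).$$
An episode of $\pi'$ in $M$ begins with $\omega$ with probability $p(\omega)$. An episode of $\pi$ in $M'$ does so with probability $p'(\omega)$. No episode begins with two different forks.

Write $L(\omega)$ for $L_h(x_h)$, and likewise for $L'$, $C$ and $C'$. Until a fork is completed, $\pi'$ takes actions that are optimal in $M$. By (1), the Markov property and the nonnegativity of the bonus,
$$L_1(x_1)=\sum_\omega p(\omega)L(\omega),\qquad\sum_\omega p(\omega)C(\omega)\le C_1(x_1),\qquad\sum_\omega p'(\omega)C'(\omega)\le C'_1(x_1).\tag{7}$$

Call a fork *familiar* if $n(z_t,x_{t+1})\ge m$ for all $t<h$. The other forks contribute at most $HU$ to $L_1(x_1)$.

For a familiar fork, Lemma 2 gives
$$0<p(\omega)\le e^{2/3}p'(\omega)\le2p'(\omega).$$
In particular, $(h,x_h)$ is on-path in both environments. By (1), $L(\omega)$ is at least the gap of $\pi'_h(x_h)$ in $M$, and $L'(\omega)$ is at least the gap of $\pi_h(x_h)$ in $M'$. So (2) gives $(L+L')(\omega)\ge\rho(M)\vee\rho(M')$, and hence
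$$\eta+\eta'\le2(L+L')(\omega)+2\epsilon.$$
Lemma 4 now yields $3(L+L')(\omega)\le8(C+C')(\omega)+2\epsilon$. It follows that
$$p(\omega)L(\omega)\le3p(\omega)C(\omega)+6p'(\omega)C'(\omega)+p(\omega)\epsilon.$$
Sum over the familiar forks and apply (7). ∎

**Summing over Episodes.**

**Lemma 6 (Total bonus).** *For every $M$ and $\eta\in(0,H]$,*
$$\sum_{z\in\mathcal Z}\sum_{n\ge0}c^{M,\eta}(z,n)\le\Gamma(M,\eta):=\sum_{z\in\mathcal Z}\frac{2400H^2\iota}{\mathrm{gap}^M(z)\vee\eta}+51H^3S^2A\,\iota\log\frac{48eH^2}{\eta}.$$

*Proof.* Fix $z$. The first term of (3) vanishes unless $n\le25\sigma^2\iota/\theta^2$. Since $\sum_{1\le n\le N}n^{-1/2}\le2\sqrt N$, its sum is at most $50\sigma^2\iota/\theta$. The bound $\sigma^2\le2H^2$ and the definition of $\theta$ give $\sigma^2/\theta\le48H^2/(\mathrm{gap}^M(z)\vee\eta)$.

For the second term, let $\beta=50H^2S\iota$ and $\theta_0=\eta/(48H)$. Since $\sigma^2\ge H$, we have $\theta\ge\theta_0$. The sum of the second term is thus at most
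$$\int_0^{\beta/\theta_0}\Big(H\wedge\frac\beta t\Big)dt=\beta\log\frac{48eH^2}\eta.$$
Add $H$ for $n=0$, and sum over the $SAH$ elements of $\mathcal Z$. ∎

*Proof of Theorem 1.* For episode $k$, take the history $\mathcal H^{k-1}$, the sample $M'=M_k$, and the levels of Lemma 5. Let $C^k$, $C'^k$ and $U^k$ denote the resulting values of $C_1(x_1)$, $C'_1(x_1)$ and $U$. They are defined and nonnegative whether or not the two environments fit.

Both $M$ and $M_k$ are distributed according to the prior, so (2) holds almost surely. Lemmas 1 and 5 give
$$\mathbb E\Delta_k\le3\,\mathbb EC^k+6\,\mathbb EC'^k+H\,\mathbb EU^k+\epsilon+\frac{2H}K.$$
Exchanging $M$ and $M_k$ turns $C^k$ into $C'^k$. By Lemma 1, $\mathbb EC'^k=\mathbb EC^k$.

Given $(M,M_k,\mathcal H^{k-1})$, episode $k$ is a run of $\pi^{M_k}$ in $M$. So $C^k$ is the conditional mean of the bonus $c^{M,\rho_\epsilon}$ collected in that episode. Each $z$ is visited at most once per episode, and its successive visits have counts $0,1,2,\dots$. Lemma 6 gives
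$$\sum_{k\le K}\mathbb EC^k\le\mathbb E\,\Gamma(M,\rho_\epsilon).\tag{8}$$

In the same way, $\sum_k\mathbb EU^k$ is the expected number of episodes that increase some counter $n(z,y)$ from a value below $m$. There are $HS^2A$ counters, so this number is at most $HS^2A\lceil m\rceil$. Altogether,
$$\mathrm{BR}(K)\le\epsilon K+9\,\mathbb E\,\Gamma(M,\rho_\epsilon)+H^2S^2A\lceil100H^2\iota\rceil+2H.$$
Since $\log(48eH^2/\rho_\epsilon)\lesssim H+\log(H/\rho_\epsilon)$, the first claim follows. For (4), take the constant gap parameter $\rho$ and let $\epsilon\to0$. ∎

## B SMOOTH AND ARBITRARY PRIORS (THEOREMS 3(a) AND 4)

*Proof of Theorem 3(a).* For $z=(h,x,a)$, let
$$d(z)=Q^M(z)-\max_{b\ne a}Q^M(h,x,b).$$
The difference $d(z)-r(z)$ is a function of the transition laws and of the mean rewards other than $r(z)$. Smoothness therefore gives $\mathbb P(|d(z)|\le t)\le2\lambda t$. With $\epsilon=1/K$,
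$$\mathbb E\frac1{|d(z)|\vee\epsilon}=\int_0^K\mathbb P\big(|d(z)|<1/s\big)\,ds\le1+2\lambda\log K.$$

If $a\ne\pi^M_h(x)$, then $\mathrm{gap}^M(z)=|d(z)|$. In particular, $\mathrm{mar}(M)\ge\min_z|d(z)|$. Exactly $HS$ elements of $\mathcal Z$ have $a=\pi^M_h(x)$. With the margin as gap parameter, it follows that
$$\sum_z\frac1{\mathrm{gap}^M(z)\vee\rho_\epsilon}\le(1+HS)\sum_z\frac1{|d(z)|\vee\epsilon}.$$
The expectation of the right side is $\lesssim\lambda H^2S^2A\log K$. Also, $\log(H/\rho_\epsilon)\le\log(HK)\lesssim H\log K$. Substituting both bounds into Theorem 1 proves the claim. ∎

*Proof of Theorem 4.* (a) Use the constant levels $\eta'=\eta$. Suppose that $M$ and $M_k$ fit $\mathcal H^{k-1}$ and that $\Delta_k\ge\eta$. Then $(L_1+L_1')(x_1)\ge\eta$, and Lemma 4 at $(1,x_1)$ gives $\Delta_k\le3(C^k+C'^k)$. Lemma 1 and the argument for (8) yield
$$\mathbb E\sum_{k\le K}\mathrm{clip}_\eta[\Delta_k]\le2H+6\,\mathbb E\,\Gamma(M,\eta),$$
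which implies the stated bound.

(b) PSRL does not depend on $K$, so part (a) applies to a single run for all $K$. For $i,j\ge1$, let $K_j=2^{2^j}$ and $Y_{ij}=\sum_{k\le K_j}\mathrm{clip}_{1/i}[\Delta_k]$. Part (a) gives $\mathbb EY_{ij}\le B_i2^j$, where $B_i$ depends only on $i$, $S$, $A$ and $H$.

Thus $\sum_jY_{ij}/(j^22^j)$ has a finite mean. Almost surely, for every $i$, both $Y_{ij}$ and $\mathbb E[Y_{ij}\mid M]$ are therefore $\mathcal O(j^22^j)$.

There are finitely many deterministic policies. So each $M$ has an index $i(M)$ such that every such policy is either optimal from $x_1$ or loses at least $1/i(M)$. For that index, $Y_{ij}=\mathrm{Reg}(K_j)$.

If $K_{j-1}<K\le K_j$, then $\mathrm{Reg}(K)\le\mathrm{Reg}(K_j)$, $2^j\le2\log_2K$ and $j\le1+\log_2\log_2K$. The claim follows. ∎

## C PROOF OF THE LOWER BOUNDS (THEOREMS 2 AND 3(b))

We use three standard facts; for the first two, see Lattimore and Szepesvári (2020, Chapters 14 and 15).

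- The Bretagnolle–Huber inequality: for any two laws and any event $E$, we have $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb P'))$.
- The chain rule: for a fixed algorithm, the divergence between the laws of the history in $M$ and in $M'$ is $\sum_z\mathbb E^M[n(z)]\,\mathrm{KL}(M_z\|M'_z)$, where $M_z$ is the observation law at $z$.
- The $\chi^2$ bound: $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$.

**Lemma 7 (Two environments).** *Let $M$ and $M'$ differ only at $z=(h,x,a)$, with $\mathrm{KL}(M_z\|M'_z)\le\kappa$. Suppose that every policy is at $x$ at step $h$ with the same probability $q>0$. Suppose also that $\mathrm{gap}^M(z)\ge\Delta>0$, and that $\mathrm{gap}^{M'}(h,x,b)\ge\Delta$ for all $b\ne a$. Let $R$ and $R'$ be the expected regrets of an algorithm over $K$ episodes in $M$ and $M'$, and let $n(z)$ be the final count. Then*
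$$\exp\big(-\kappa\,\mathbb E^M[n(z)]\big)\le\frac{8(R+R')}{qK\Delta}+2e^{-qK/8}.$$

*Proof.* Let $E=\{n(z)\ge qK/4\}$. By (1), $R\ge(qK\Delta/4)\,\mathbb P^M(E)$.

The number of visits to $(h,x)$ is binomial with parameters $K$ and $q$. By the Chernoff bound, it is below $qK/2$ with probability at most $e^{-qK/8}$. Hence $R'\ge(qK\Delta/4)\big(\mathbb P^{M'}(E^c)-e^{-qK/8}\big)$.

Add the two inequalities, and apply the Bretagnolle–Huber inequality and the chain rule. ∎

*Proof of Theorem 2.* We use a waiting state to spread the decisions over many steps, as in Domingues et al. (2021). The states are $x_1$, decision states $y_1,\dots,y_{S-3}$, and two absorbing states $x_+$ and $x_-$. The reward is $1$ at $x_+$ and $0$ elsewhere.

Let $J=\lfloor H/2\rfloor$. At step $h\le J$, every action at $x_1$ moves to a uniformly chosen decision state with probability $1/(J-h+1)$, and otherwise stays at $x_1$. Each $(h,y_i)$ with $2\le h\le J+1$ is then reached with probability $q=1/(J(S-3))$ under every policy. These steps satisfy $H-h\ge H/4$.

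From $z=(h,y_i,a)$ at such a step, the next state is $x_+$ with probability $\frac12+\frac{j(z)\rho}{H-h}$, and $x_-$ otherwise. Here $j(z)\in\{0,1,2\}$, so this probability is at most $3/4$. Moreover, $Q(z)=(H-h)/2+j(z)\rho$. Transitions from unreachable states are fixed arbitrarily.

In the base environment $M_0$, we set $j(z)=1$ if $a=1$ and $j(z)=0$ otherwise. There are $D=J(S-3)(A-1)\gtrsim HSA$ triples $z$ with $j(z)=0$. For each of them, let $M^{(z)}$ be $M_0$ with $j(z)$ changed to $2$. In all these environments, the gaps at reachable states lie in $\{0,\rho,2\rho\}$. The prior gives mass $1/2$ to $M_0$ and mass $1/(2D)$ to each $M^{(z)}$.

Lemma 7 applies to $M_0$ and $M^{(z)}$ with $\Delta=\rho$ and $\kappa=342\rho^2/H^2$, because $\frac{16}3(8\rho/H)^2\le\kappa$.

If $\mathrm{BR}(K)\ge\sqrt K$, the claim holds for large $K$. Otherwise $R+R'\le2(D+1)\sqrt K$ for each $z$. The right side in Lemma 7 is then at most $K^{-1/4}$ once $K\ge K_0(S,A,H,\rho)$. Thus $\mathbb E^{M_0}[n(z)]\ge\log K/(4\kappa)$ for all $D$ triples, and
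$$\mathrm{BR}(K)\ge\frac12\,D\rho\,\frac{\log K}{4\kappa}\gtrsim\frac{H^3SA}\rho\log K.\qquad∎$$

*Proof of Theorem 3(b).* Let $z=(1,x_1,1)$ and
$$t=\max_{b\ne1}Q^M(1,x_1,b)-P_zV^M_2.$$
The number $t$ is determined by the parameters other than $r(z)$. Action $1$ is optimal at the initial state exactly when $r(z)\ge t$.

We claim that $p_0=\mathbb P(1/3\le t\le2/3)$ is positive. The event holds if the transition laws at $(1,x_1)$ are pairwise within $\ell_1$-distance $1/(12H)$ and $r(1,x_1,b)\in[5/12,7/12]$ for all $b\ne1$. This has positive probability, because Dirichlet laws have full support.

Condition on the other parameters, with $t\in[1/3,2/3]$. The mean $r(z)$ is still uniform on $[0,1]$. For $\Delta\in[K^{-1/4},1/6]$, let $R_\Delta$ and $R'_\Delta$ be the expected regrets when $r(z)=t-\Delta$ and when $r(z)=t+\Delta$. Lemma 7 applies with $q=1$ and $\kappa=29\Delta^2$. For $K$ larger than an absolute constant, we claim that
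$$R_\Delta+R'_\Delta\ge\frac{\log K}{232\,\Delta}.$$
If $R_\Delta+R'_\Delta>\sqrt K$, this is immediate. Otherwise the right side in Lemma 7 is at most $8K^{-1/4}+2e^{-K/8}\le K^{-1/8}$. Then $R_\Delta\ge\Delta\log K/(8\kappa)$, which gives the claim.

Integrating over $r(z)$ and then over the other parameters,
$$\mathrm{BR}(K)\ge p_0\int_{K^{-1/4}}^{1/6}\frac{\log K}{232\,\Delta}\,d\Delta=\frac{p_0\log K}{232}\Big(\frac{\log K}4-\log6\Big).\qquad∎$$

## D INCONSISTENT TIE-BREAKING (THEOREM 5)

*Proof.* The states are $x_1$ and $y$, and the actions are $1$ and $2$. Let $p=1/(4\sqrt K)$. The prior is uniform on two environments $M_+$ and $M_-$, defined as follows.

| Step, state, action | Next state | Reward in $M_+$ | Reward in $M_-$ |
|---|---|---|---|
| $(1,x_1,1)$ | $y$ with probability $p$, else $x_1$ | $1/2$ | $1/2$ |
| $(1,x_1,2)$ | $x_1$ | $\mathrm{Ber}(1/2+p)$ | $\mathrm{Ber}(1/2+p/2)$ |
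| $(2,y,1)$ | $x_1$ | $1/2$ | $1/2$ |
| $(2,y,2)$ | $x_1$ | $1$ | $0$ |

Every other triple has reward $0$ and next state $x_1$. In each environment the two initial actions are tied, and the only nonzero gap is $1/2$, at $(2,y)$. Let the planner choose the initial action $2$ in $M_+$ and the initial action $1$ in $M_-$.

The policy $\pi^{M_+}$ never reaches $y$, and $\pi^{M_-}$ takes action $1$ there. So PSRL never plays $(2,y,2)$, and only the reward at $(1,x_1,2)$ distinguishes the environments. By the chain rule and the $\chi^2$ bound, for $k\le K$ the divergence between the two laws of $\mathcal H^{k-1}$ is at most
$$K\cdot\frac{16}3\Big(\frac p2\Big)^2=\frac1{12}.$$
By Pinsker's inequality, their total variation distance $\tau$ is at most $1/4$.

Let $w$ be the posterior probability of $M_+$ given $\mathcal H^{k-1}$. Then
$$\mathbb P(M=M_+,\,M_k=M_-)=\mathbb E[w(1-w)]\ge\frac12\,\mathbb E[w\wedge(1-w)]=\frac{1-\tau}4\ge\frac3{16}.$$
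On this event $\Delta_k=p/2$. Summing over $k$ gives $\mathrm{BR}(K)\ge\frac3{16}\cdot\frac{pK}2=\frac{3\sqrt K}{128}$. ∎
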